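\documentclass[twoside]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\cF}{\mathscr F}
\newcommand{\cS}{\mathscr S}
\newcommand{\cT}{\mathscr T}
\newcommand{\ff}{\mathbf f}

\begin{document}

{\large\bf\noindent A Short Proof of the Characterization of Optimal
Sequential Multiple Hypothesis Tests with Control Variables\par}

\vspace{10mm}
{\small
Suppose that $k$ simple hypotheses are tested sequentially, and that before
each observation the experimenter sets a control variable on which the
distribution of that observation depends. Novikov (Kybernetika 45, 2009) found
necessary and sufficient conditions for a control policy and a randomized
stopping rule to minimize the average sample number plus a weighted sum of the
error probabilities. In this article, we give a short self-contained proof of
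his theorem, consisting of one lemma on finite decision trees and one
telescoping sum. It does not pass through a solution of the truncated problem,
and it does not need the original assumption that the minima over the controls
exist and are measurable.

\smallskip\noindent{\sl Keywords:} sequential analysis, multiple hypotheses,
control variable, optimal stopping, optimal control, decision tree

\smallskip\noindent{\sl AMS Subject Classification:} 62L10, 62L15, 60G40, 93E20
\par}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{INTRODUCTION. PROBLEM SET-UP.}\label{s1}

Consider an experiment that runs in stages. At stage $n$ the experimenter
selects a control $X_n$, in the light of everything seen so far, and receives a
response $Y_n$ whose law depends on $X_n$ and on an unknown parameter $\theta$.
The experimenter then either goes on, or stops and accepts one of the
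hypotheses $H_i:\theta=\theta_i$, $i=1,\dots,k$.

All the optimal ways of controlling and stopping such an experiment are
described by the main theorem of Novikov \cite[Theorem 6]{N}. Our aim is to
prove this theorem more simply.

The only earlier proof known to us is that of \cite{N}, whose details are in
the article \cite{N2} on two hypotheses. The same scheme is used, without
controls, in \cite{Nk,NB}. It starts from a one-step integral inequality and its
cases of equality, and solves the problem with a bounded number of observations
by backward induction. It then shows that the risk of a truncated strategy
converges as the horizon grows, proves monotonicity in the horizon, and passes
to the limit in the inequalities and in the recursion. Finally, it shows that
the limiting bound is sharp, and treats necessity and sufficiency in turn. The
minima over the controls are assumed throughout to exist and to be measurable.

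Our proof has two steps, each built on a classical idea. The first is that a
minimal risk is a lower envelope of linear functions of the prior weights
\cite{ABG}. For a finite horizon and finitely many controls and responses,
Smallwood and Sondik \cite{SS} generate these linear functions recursively, and
in \cite{KLC} they are indexed by policy trees. The second idea is the
telescoping argument behind the description of optimal strategies as
``thrifty'' and ``equalizing'', due to Dubins and Savage \cite{DS} (see also
Sudderth \cite{Su}).

To use the second idea here, one has to know that Novikov's limiting functions
exist, are measurable, satisfy the optimality equation and give the exact
infimum of the risk. General dynamic programming obtains facts of this kind
from analytic sets and measurable selection \cite{BS}; see \cite{NJ} for the
dynamic programming approach to controlled Bayesian testing. What we add is the
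observation that, if only \emph{finitely branching} trees are used, the envelope
recursion holds for arbitrary control and response spaces and for an unbounded
horizon. One elementary lemma then gives all four facts.

We keep the setting of \cite{N}. Controls and responses take values in
arbitrary measurable spaces. Under a control $x$, the response has a density
$f_\theta(y|x)$, measurable in $(x,y)$, with respect to a $\sigma$-finite
measure $\mu$. Write $x^{(n)}=(x_1,\dots,x_n)$, $y^{(n)}=(y_1,\dots,y_n)$ and
$$
f_\theta^n=\prod_{m=1}^n f_\theta(y_m|x_m),\qquad f_\theta^0=1.
$$
A \emph{procedure} $(\chi,\psi,\phi)$ consists of three sequences of measurable
functions, indexed by $n\ge1$. The \emph{control policy} $\chi$ prescribes
$x_n=\chi_n(x^{(n-1)},y^{(n-1)})$. The \emph{stopping rule} $\psi$ gives the
probability $\psi_n(x^{(n)},y^{(n)})$ of stopping at stage $n$ once that stage
is reached. The \emph{decision rule} $\phi$ gives the probabilities
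$\phi_{nj}(x^{(n)},y^{(n)})$, with $\sum_j\phi_{nj}=1$, of then accepting $H_j$.
The pair $(\chi,\psi)$ is a \emph{strategy}.

For a function $F$ of $(x^{(n)},y^{(n)})$, let $F^\chi$ be the function of
$y^{(n)}$ obtained by substituting the controls prescribed by $\chi$. The
responses are independent given the controls, in the sense that $Y^{(n)}$ has
density $f_\theta^{n,\chi}$ with respect to $\mu^n$. Put
$$
c_1=1,\qquad c_n=(1-\psi_1)\cdots(1-\psi_{n-1}).
$$
The number $\tau$ of observations satisfies
$P_\theta^\chi(\tau\ge n)=\int c_n^\chi f_\theta^{n,\chi}\,d\mu^n$. The average
sample number under $H_1$, and the probability of accepting $H_j$ under $H_i$,
are
\begin{align}
N(\chi,\psi)&=\sum_{n=0}^\infty P_{\theta_1}^\chi(\tau>n)
 =1+\sum_{n=1}^\infty\int c_n^\chi(1-\psi_n^\chi)f_{\theta_1}^{n,\chi}\,d\mu^n,
 \label{asn}\\
\alpha_{ij}(\chi,\psi,\phi)&=\sum_{n=1}^\infty
 \int c_n^\chi\psi_n^\chi\phi_{nj}^\chi f_{\theta_i}^{n,\chi}\,d\mu^n.
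 \label{err}
\end{align}
Let $\cF$ be the class of strategies with $P_{\theta_i}^\chi(\tau<\infty)=1$
for all $i$. Within this class, $N(\chi,\psi)$ is to be minimized under upper
bounds on all the $\alpha_{ij}$, $i\ne j$ (Problem I), or on all the sums
$\beta_i=\sum_{j\ne i}\alpha_{ij}$ (Problem II).

In Section \ref{s2}, we recall the Lagrange function of these problems. In
Section \ref{s3}, the main theorem is stated and proved. Sections
\ref{s4}--\ref{s6} are not part of that proof; they recover the consequences and
variants of the theorem given in \cite{N}.

\section{REDUCTION TO CONTROL AND STOPPING}\label{s2}

In this section, the decision rule is eliminated in the usual way. Fix
multipliers $\lambda_{ij}\ge0$, $i\ne j$, and let
$$
L(\chi,\psi,\phi)=N(\chi,\psi)
 +\sum_{i,j:\,i\ne j}\lambda_{ij}\alpha_{ij}(\chi,\psi,\phi),
\qquad
l_n=\min_{1\le j\le k}\sum_{i:\,i\ne j}\lambda_{ij}f_{\theta_i}^n .
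$$
An average is not less than a minimum, so
$\sum_j\phi_{nj}\sum_{i\ne j}\lambda_{ij}f_{\theta_i}^n\ge l_n$, with equality
if
\begin{equation}\label{dec}
\phi_{nj}=0\quad\text{wherever}\quad
\sum_{i:\,i\ne j}\lambda_{ij}f_{\theta_i}^n>l_n .
\end{equation}
By \eqref{asn} and \eqref{err}, any such rule $\phi$ minimizes
$L(\chi,\psi,\phi)$, and the minimum is
\begin{equation}\label{L}
L(\chi,\psi)=1+\sum_{n=1}^\infty a_n,\qquad
a_n=\int c_n^\chi\bigl(\psi_n^\chi l_n^\chi
 +(1-\psi_n^\chi)f_{\theta_1}^{n,\chi}\bigr)\,d\mu^n .
\end{equation}

\section{OPTIMAL CONTROL AND STOPPING}\label{s3}

In this section, we find all the strategies that minimize $L(\chi,\psi)$ over
$\cF$. The answer is given in terms of the following functions of
$(x^{(n)},y^{(n)})$:
\begin{gather}
V_M^M=l_M,\qquad
V_n^M=\min\Bigl\{l_n,\ f_{\theta_1}^n
 +\inf_{x_{n+1}}\int V_{n+1}^M\,d\mu(y_{n+1})\Bigr\}\quad(n<M),\label{VM}\\
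V_n=\lim_{M\to\infty}V_n^M,\qquad
R_n=\inf_{x_{n+1}}\int V_{n+1}\,d\mu(y_{n+1}).\label{VR}
\end{gather}
In particular, $R_0$ is a number. These are the functions of \cite{N}, except
that we do not require the infima to be attained. That the definitions make
sense is part of Corollary \ref{c1} below.

\subsection{Finite Trees}

Let $\cT_0$ consist of the $k$ trivial procedures that accept a fixed
hypothesis without observing anything. For a family $\cS$ of procedures, trivial
ones allowed, let $\cS^+$ consist of all procedures of the following form:
\begin{quote}
apply a control $x$, observe $y$, and then start afresh with a procedure
$t_y\in\cS$, where $y\mapsto t_y$ takes \emph{finitely many} values, each on a
measurable set.
\end{quote}
Put $\cT_{m+1}=\cT_0\cup\cT_m^+$. These families increase with $m$, and we call
the members of their union $\cT$ \emph{trees}. Finitely many trees always lie
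in a common $\cT_m$, so
\begin{equation}\label{closed}
\cT=\cT_0\cup\cT^+ .
\end{equation}
A tree in $\cT^+$ is a procedure in the sense of Section \ref{s1}, whose
components are measurable step functions of the responses. It takes a bounded
number of observations, so its strategy belongs to $\cF$.

To a tree $t$ we attach a linear form in $z\in[0,\infty)^k$, and to a non-empty
family $\cS\subset\cT$ the lower envelope of its forms:
$$
L_t(z)=z_1N(t)+\sum_{i,j:\,i\ne j}z_i\lambda_{ij}\alpha_{ij}(t),
\qquad u_{\cS}(z)=\inf_{t\in\cS}L_t(z).
$$
Thus $L_t(1,\dots,1)$ is the Lagrange function of $t$. Write
$\ff(y|x)=(f_{\theta_i}(y|x))_{i=1}^k$ and $\ff^n=(f_{\theta_i}^n)_{i=1}^k$, and
multiply vectors coordinatewise.

\begin{lemma}\label{l1}
For any non-empty $\cS\subset\cT$, the function $u_{\cS}$ is Borel, and
\begin{equation}\label{step}
u_{\cS^+}(z)=z_1+\inf_x\int u_{\cS}\bigl(z\ff(y|x)\bigr)\,d\mu(y).
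\end{equation}
\end{lemma}

\begin{proof}
The coefficient vectors of the forms $L_t$, $t\in\cS$, make up a subset of
$\mathbb R^k$, which has a countable dense subset. Hence there are
$s_1,s_2,\ldots\in\cS$ such that $u_J=\min_{j\le J}L_{s_j}$ decreases to
$u_{\cS}$ everywhere as $J\to\infty$. In particular, $u_{\cS}$ is Borel.

Let $t\in\cS^+$ be given by $x$ and $(t_y)$. Conditioning on the first
response, we have $N(t)=1+\int N(t_y)f_{\theta_1}(y|x)\,d\mu(y)$ and
$\alpha_{ij}(t)=\int\alpha_{ij}(t_y)f_{\theta_i}(y|x)\,d\mu(y)$, so that
$$
L_t(z)=z_1+\int L_{t_y}\bigl(z\ff(y|x)\bigr)\,d\mu(y).
$$
This gives ``$\ge$'' in \eqref{step}. Conversely, fix $z$, $x$ and $J$, and take
for $t_y$ the first of $s_1,\dots,s_J$ whose form is smallest at $z\ff(y|x)$.
Then
$$
u_{\cS^+}(z)\le L_t(z)=z_1+\int u_J\bigl(z\ff(y|x)\bigr)\,d\mu(y).
$$
The integrand for $J=1$ is a linear combination of densities and dominates the
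others. Letting $J\to\infty$, and taking the infimum over $x$, we get ``$\le$''.
\end{proof}

\begin{corollary}\label{c1}
The functions in \eqref{VM} and \eqref{VR} are well defined, non-negative and
measurable, and
\begin{gather}
V_n=\min\{l_n,\ f_{\theta_1}^n+R_n\},\label{bell}\\
1+R_0=\inf_{t\in\cT^+}L_t(1,\dots,1)\ \ge\ \inf_{(\chi,\psi)\in\cF}L(\chi,\psi).
\label{upper}
\end{gather}
\end{corollary}

\begin{proof}
We have $l_n=u_{\cT_0}(\ff^n)$ and $\ff^{n+1}=\ff^n\ff(y_{n+1}|x_{n+1})$, and
the envelope of a union is the minimum of the envelopes. So Lemma \ref{l1}, at
$z=\ff^n$, turns the recursion $\cT_{m+1}=\cT_0\cup\cT_m^+$ into \eqref{VM};
that is, $V_n^M=u_{\cT_{M-n}}(\ff^n)$. Since $\cT_m$ increases to $\cT$, the
limit $V_n$ exists and equals $u_{\cT}(\ff^n)$. Lemma \ref{l1} with $\cS=\cT$
now gives
$$
f_{\theta_1}^n+R_n=u_{\cT^+}(\ff^n).
$$
Hence \eqref{bell} follows from \eqref{closed}, and the case $n=0$ gives
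\eqref{upper}.
\end{proof}

\subsection{General Strategies}

For a given strategy, let $C_n=\{y^{(n)}:c_n^\chi>0\}$ and
$\bar C_n=\{y^{(n)}:c_n^\chi(1-\psi_n^\chi)>0\}$. The following is Theorem 6 of
\cite{N}, together with the value of the infimum.

\begin{theorem}\label{t1}
The infimum of $L(\chi,\psi)$ over $\cF$ equals $1+R_0$. A strategy
$(\chi,\psi)\in\cF$ attains it if and only if
\begin{equation}\label{first}
\int V_1^\chi\,d\mu(y_1)=R_0
\end{equation}
and, for every $n\ge1$,
\begin{align}
I_{\{l_n^\chi<f_{\theta_1}^{n,\chi}+R_n^\chi\}}\le\psi_n^\chi\le
I_{\{l_n^\chi\le f_{\theta_1}^{n,\chi}+R_n^\chi\}}
 &\qquad\mu^n\text{-a.e. on }C_n,\label{stop}\\
\int V_{n+1}^\chi\,d\mu(y_{n+1})=R_n^\chi
 &\qquad\mu^n\text{-a.e. on }\bar C_n.\label{ctrl}
\end{align}
\end{theorem}

\begin{proof}
Fix $(\chi,\psi)\in\cF$ and omit the superscript $\chi$. Put
$$
U_n=\int V_{n+1}\,d\mu(y_{n+1}),\qquad w_n=\int c_nV_n\,d\mu^n,
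$$
and
$$
D_n=\psi_n(l_n-V_n)+(1-\psi_n)(f_{\theta_1}^n+R_n-V_n)+(1-\psi_n)(U_n-R_n).
$$
The control $x_{n+1}$ does not depend on $y_{n+1}$, so $U_n\ge R_n$ for all
$n\ge0$. Together with \eqref{bell}, this shows that all three terms of $D_n$
are non-negative.

The functions $l_n,V_n,U_n,R_n$ lie between $0$ and
$\Lambda\sum_i f_{\theta_i}^n$, where $\Lambda=\max\lambda_{ij}$. Hence they are
integrable, and by the definition of $\cF$,
\begin{equation}\label{tail}
0\le w_n\le\Lambda\sum_{i=1}^kP_{\theta_i}(\tau\ge n)\to0,\qquad n\to\infty .
\end{equation}
By Fubini's theorem, $\int c_n(1-\psi_n)U_n\,d\mu^n=w_{n+1}$. Therefore, with
$a_n$ as in \eqref{L},
\begin{equation}\label{tel}
\int c_nD_n\,d\mu^n=a_n+w_{n+1}-w_n .
\end{equation}
Summing over $n$, and using \eqref{tail} and $w_1=U_0$, we obtain
\begin{equation}\label{id}
L(\chi,\psi)=1+R_0+(U_0-R_0)+\sum_{n=1}^\infty\int c_nD_n\,d\mu^n ,
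\end{equation}
where both sides may be infinite.

Thus $L(\chi,\psi)\ge1+R_0$ on $\cF$, and by \eqref{upper} this finite number is
the infimum. By \eqref{id}, it is attained if and only if $U_0=R_0$, which is
\eqref{first}, and each term of each $D_n$ vanishes $\mu^n$-a.e.\ on $C_n$. By
\eqref{bell}, the first term vanishes exactly when $\psi_n=0$ or
$l_n\le f_{\theta_1}^n+R_n$, and the second exactly when $\psi_n=1$ or
$l_n\ge f_{\theta_1}^n+R_n$. These two requirements together are \eqref{stop}.
The vanishing of the third term is \eqref{ctrl}.
\end{proof}

\section{LIKELIHOOD RATIO FORM OF THE CONDITIONS}\label{s4}

In this section, we recover Theorem 7 of \cite{N}. Suppose, as is done there,
that $f_{\theta_1}(y|x)=0$ implies $\ff(y|x)=0$. Let $Z_n=\ff^n/f_{\theta_1}^n$
be the vector of likelihood ratios. On the set $\{z:z_1=1\}$, put
$g=u_{\cT_0}$, $\rho_m=u_{\cT_m}$ and $\rho=u_{\cT}=\lim_m\rho_m$, and define
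$$
K_xh(z)=\int_{\{f_{\theta_1}(\cdot|x)>0\}}
 h\Bigl(\frac{z\ff(y|x)}{f_{\theta_1}(y|x)}\Bigr)f_{\theta_1}(y|x)\,d\mu(y),
\qquad R=\inf_xK_x\rho .
$$
Envelopes of linear forms are positively homogeneous. So Lemma \ref{l1} gives
$\rho_{m+1}=\min\{g,1+\inf_xK_x\rho_m\}$ with $\rho_0=g$, which is the recursion
used in \cite{N}.

\begin{corollary}\label{c2}
A strategy $(\chi,\psi)\in\cF$ minimizes $L$ over $\cF$ if and only if
$K_{\chi_1}\rho(Z_0)=R(Z_0)$ and, for every $n\ge1$,
$P_{\theta_1}^\chi$-almost surely,
\begin{align*}
I_{\{g(Z_n^\chi)<1+R(Z_n^\chi)\}}\le\psi_n^\chi\le
I_{\{g(Z_n^\chi)\le1+R(Z_n^\chi)\}}&\qquad\text{on }C_n,\\
K_{\chi_{n+1}}\rho(Z_n^\chi)=R(Z_n^\chi)&\qquad\text{on }\bar C_n.
\end{align*}
\end{corollary}

\begin{proof}
Where $f_{\theta_1}^{n,\chi}=0$, the whole vector $\ff^{n,\chi}$ is zero, and
\eqref{stop} and \eqref{ctrl} hold automatically. On the remaining set, $\mu^n$
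and $P_{\theta_1}^\chi$ have the same null sets. Dividing there by
$f_{\theta_1}^{n,\chi}$ and using homogeneity turns
\eqref{first}--\eqref{ctrl} into the stated conditions.
\end{proof}

\section{APPLICATION TO THE CONSTRAINED PROBLEMS}\label{s5}

In this section, we recover the solutions of Problems I and II, Theorems 8 and
9 of \cite{N}, by the Lagrange multiplier argument used there.

\begin{corollary}\label{c3}
Let all $\lambda_{ij}$ be positive. Let $(\chi,\psi)\in\cF$ satisfy
\eqref{first}--\eqref{ctrl}, and let $\phi$ satisfy \eqref{dec}. Denote by
$N,\alpha_{ij},\beta_i$ the characteristics of this procedure, and by
$N',\alpha_{ij}',\beta_i'$ those of any procedure $(\chi',\psi',\phi')$ with
$(\chi',\psi')\in\cF$.

If $\alpha_{ij}'\le\alpha_{ij}$ for all $i\ne j$, then $N'\ge N$, and $N'>N$ if
one of these constraints is strict. If the constraints hold and $N'=N$, then
$(\chi',\psi')$ also satisfies \eqref{first}--\eqref{ctrl}. When
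$\lambda_{ij}=\lambda_i$ for all $j\ne i$, the same is true for the constraints
$\beta_i'\le\beta_i$, $i=1,\dots,k$.
\end{corollary}

\begin{proof}
By Theorem \ref{t1}, $L(\chi,\psi,\phi)=1+R_0$. Hence
$$
N'-N=\bigl(L(\chi',\psi',\phi')-1-R_0\bigr)
 +\sum_{i,j:\,i\ne j}\lambda_{ij}(\alpha_{ij}-\alpha_{ij}').
$$
By the same theorem, the first term is non-negative, and it can vanish only if
$(\chi',\psi')$ satisfies \eqref{first}--\eqref{ctrl}. When
$\lambda_{ij}=\lambda_i$, the sum equals $\sum_i\lambda_i(\beta_i-\beta_i')$.
All the assertions follow.
\end{proof}

\section{ADDITIONAL RESULTS AND DISCUSSION}\label{s6}

\begin{remark}[Larger classes]\label{r1}
Identity \eqref{id} holds for every strategy with $w_n\to0$. It also holds for
every strategy with $L(\chi,\psi)=\infty$, by \eqref{tel} and because
$w_n\ge0$. So Theorem \ref{t1} is true for any class of such strategies that
contains $\cF$.

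This covers both extensions in Section 6.1 of \cite{N}. If $\tau$ is almost
surely finite under all the hypotheses except possibly $H_j$, then $w_n\to0$
because $V_n\le\sum_{i\ne j}\lambda_{ij}f_{\theta_i}^n$. Next, the strategy
truncated at $M$ has Lagrange function
$1+\sum_{n<M}a_n+\int c_M^\chi l_M^\chi\,d\mu^M$. If this tends to
$L(\chi,\psi)<\infty$, then $w_M\le\int c_M^\chi l_M^\chi\,d\mu^M\to0$.
\end{remark}

\begin{remark}[Weighted sample numbers and Bayesian testing]\label{r2}
Let $N$ be replaced by $\sum_i\gamma_iE_{\theta_i}^\chi\tau$, with
$\gamma_i\ge0$. The term $z_1N(t)$ of $L_t(z)$ becomes
$\sum_i\gamma_iz_iE_{\theta_i}\tau$. The cost of one observation, which appears
above as $z_1$, $f_{\theta_1}^n$ and $1$, becomes $\sum_i\gamma_iz_i$,
$\sum_i\gamma_if_{\theta_i}^n$ and $\sum_i\gamma_i$, respectively. Nothing else
changes in Sections \ref{s2} and \ref{s3}.

If all $\gamma_i$ are positive, every strategy outside $\cF$ has $L=\infty$. By
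Remark \ref{r1}, the theorem then holds in the class of all strategies. For
prior probabilities $p_i>0$, losses $\ell_{ij}\ge0$ and an observation cost
$c>0$, the choice $\gamma_i=cp_i$, $\lambda_{ij}=p_i\ell_{ij}$ gives the
characterization of Bayesian procedures in Theorem 11 of \cite{N}.
\end{remark}

\begin{remark}[Truncated stopping rules]
The truncated problem was not needed above, but the same computation solves it.
Let $\psi_M\equiv1$. In the proof of Theorem \ref{t1}, use $V_n^M$ and
$R_n^M=\inf_{x_{n+1}}\int V_{n+1}^M\,d\mu(y_{n+1})$ in place of $V_n$ and $R_n$,
and sum \eqref{tel} over $n<M$. Since now $w_M=a_M$, and $a_n=0$ for $n>M$, we
get \eqref{id} with a finite sum. So $L(\chi,\psi)\ge1+R_0^M$, with equality
exactly when the analogues of \eqref{first}--\eqref{ctrl} hold for $n<M$. This
is Corollary 1 of \cite{N}.
\end{remark}

\end{document}
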